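\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PID}{\mathbb{P}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\hyp}{\mathcal{H}}
\newcommand{\eword}{\varepsilon}
\newcommand{\cs}{\mathsf{cs}}
\newcommand{\LStar}{\ensuremath{\mathtt{L}^{\!\star}}}

\title{Learning Weighted Automata over PIDs: \\ A Proof by One Ascending Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of van Heerdt, Kupke, Rot
and Silva that their weighted \LStar\ algorithm learns automata over principal
ideal domains. Termination follows from a single ascending chain of modules, and
the argument extends to every commutative ring.
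\end{abstract}

\section{Introduction}

In active automata learning, a learner reconstructs an unknown automaton by
asking for its output on chosen words and by submitting candidate automata for
approval. Angluin's \LStar\ algorithm~\cite{angluin} does this for deterministic
automata, and it has been adapted to weighted finite automata (WFAs) over
fields~\cite{bv,bbbkv}.

Van Heerdt, Kupke, Rot and Silva~\cite{hkrs} formulated a version for arbitrary
semirings. Their main theorem says that it can be instantiated, and terminates,
over any principal ideal domain (PID) with computable operations and effective
factorisation. Their proof treats the two kinds of step in the algorithm
differently. New rows are controlled by an ascending chain condition.
Counterexamples are controlled by a bounded \emph{progress measure}, the rank of
the table. This second part uses the freeness of finitely generated torsion-free
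modules, properties of rank, a theorem on surjective
endomorphisms~\cite{orzech}, and an analysis of counterexamples imported from
learning over monads~\cite{hss}. The instantiation uses the Smith normal form.

We prove the same theorem, for the same algorithm, keeping only the chain
condition. The paper contains the following.
\begin{enumerate}
	\item
		A proof that each step of the algorithm, of either kind, strictly enlarges
		a submodule of $R^{2n}$, where $R$ is the ring of weights and $n$ is the
		number of states of the target. Termination over Noetherian rings, and so
		over PIDs, is immediate (Section~\ref{sec:termination}).
	\item
		Two by-products: termination over every commutative ring, and a bound of
		$n$ counterexamples over every integral domain
		(Section~\ref{sec:byproducts}).
	\item
		A direct solution of the linear systems that the algorithm meets over a
		PID, which completes the proof of the theorem (Section~\ref{sec:pids}).
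\end{enumerate}
The proof of the main theorem invokes no result from the literature. We first
illustrate it in Section~\ref{sec:overview}; the origins of its ingredients are
discussed in Section~\ref{sec:discussion}.

\section{Overview of the Proof}\label{sec:overview}

The learner keeps finite sets of words $S$ and $E$, which label the rows and
columns of a table. The entry in row $u$ and column $v$ is $\lang(uv)$, where
$\lang$ is the target language. If the row of a one-letter extension of a word
in $S$ is not a linear combination of the rows of $S$, that extension is added
to $S$. When no such word remains, the coefficients of the linear combinations
become the transition weights of a candidate automaton. If the candidate is
wrong on a word, the suffixes of that word are added to $E$.

We measure progress inside an automaton for $\lang$. Such an automaton gives a
factorisation $\lang(uv) = x_u y_v$, where the \emph{forward vector} $x_u$ lists
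the weights of the states after reading $u$, and the \emph{backward vector}
$y_v$ lists the values of the states on $v$. The learner never sees these
vectors. We will show that a new row brings a forward vector outside the span of
the old ones, and that a counterexample does the same for backward vectors.

\subsection{Example: A Run over the Integers}

Let $\lang \colon \{a,b\}^* \to \Z$ count $2$ for each $a$ and $3$ for each $b$.
It has a two-state automaton with $x_u = (1, \lang(u))$ and
$y_v = (\lang(v), 1)^{\mathsf T}$. One possible run is shown below.
\[
	\begin{array}{l|l|l|c|c}
		\text{step} & S & E & \text{span of the } x_s & \text{span of the } y_e \\
		\hline
		\text{start} & \eword & \eword & \Z \times 0 & 0 \times \Z \\
		\text{new row } a & \eword, a & \eword & \Z \times 2\Z & 0 \times \Z \\
		\text{new row } b & \eword, a, b & \eword & \Z \times \Z & 0 \times \Z \\
		\text{counterexample } aaa & \eword, a, b & \eword, a, aa, aaa
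			& \Z \times \Z & 2\Z \times \Z
	\end{array}
\]
The word $a$ is added because $2$ is not a multiple of $0$, and $b$ because $3$
is not a multiple of $2$. Every integer is a combination of $2$ and $3$, so the
learner now builds a candidate. It may express the row of $aa$ as twice the row
of $a$, obtaining an automaton with value $8$ on $aaa$ instead of $6$.

The faulty transition rests on the equation $x_{aa}\,y = 2x_a\,y$. This holds
for $y = y_\eword$, hence on the whole span of $y_\eword$, and it fails for
$y = y_a$. So the error itself shows that $y_a$ is outside the old span.
Lemma~\ref{lem:progress}(b) is this observation in general form.

\section{Preliminaries}\label{sec:prelims}

Let $A$ be a finite alphabet and $R$ a commutative ring with unit. Linear
combinations have coefficients in $R$ unless we say otherwise.

\begin{definition}[WFA]
	A \emph{WFA} $\aut = (Q, \delta, i, o)$ over $R$ consists of a finite set $Q$,
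	a matrix $\delta_a \in R^{Q \times Q}$ for each $a \in A$, a row vector
	$i \in R^Q$ and a column vector $o \in R^Q$. For $w = a_1 \cdots a_k$ put
	$\delta_w = \delta_{a_1} \cdots \delta_{a_k}$, with $\delta_\eword$ the
	identity. The WFA \emph{accepts} the language $\lang_\aut \colon A^* \to R$
	given by $\lang_\aut(w) = i\,\delta_w\,o$.
\end{definition}

\begin{definition}[Noetherian ring, PID]
	The ring $R$ is \emph{Noetherian} if each of its ideals is finitely generated.
	It is a \emph{PID} if it is an integral domain and each of its ideals is
	generated by one element.
\end{definition}

Thus PIDs are Noetherian. We need one textbook fact, and recall its proof.

\begin{lemma}[Ascending chains]\label{lem:acc}
	If $R$ is Noetherian, then every chain $M_1 \subseteq M_2 \subseteq \cdots$ of
	submodules of $R^m$ is eventually constant.
\end{lemma}
\begin{proof}
	We use induction on $m$, the case $m = 0$ being trivial. Let
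	$\pi \colon R^m \to R$ be the last coordinate. The ideals $\pi(M_j)$ are
	eventually constant because their union is a finitely generated ideal. The
	modules $M_j \cap \ker\pi$ are eventually constant by induction. Once both are
	constant, each $z \in M_{j+1}$ has $\pi(z) = \pi(z')$ for some $z' \in M_j$,
	and $z - z' \in M_{j+1} \cap \ker\pi \subseteq M_j$. Hence $z \in M_j$.
	\qed
\end{proof}

\section{The Algorithm for WFAs over Rings}\label{sec:algo}

We restate the algorithm of~\cite[Section~4]{hkrs} in matrix notation. A teacher
holds a language $\lang \colon A^* \to R$ and reports $\lang(w)$ for any word $w$
on request. Given a WFA $\hyp$, the teacher either confirms that
$\lang_\hyp = \lang$ or returns a \emph{counterexample}, which may be any word
$w$ with $\lang_\hyp(w) \ne \lang(w)$.

\begin{definition}[Table, closedness strategy]
	A \emph{table} is a pair $(S, E)$ of finite subsets of $A^*$. A
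	\emph{closedness strategy} is a procedure that, given a table and a word
	$t \in S \cdot A$, returns a solution $\cs_{(S,E)}(t) = \alpha \in R^S$ of
	\begin{equation}\label{eq:closed}
		\lang(te) = \sum_{s \in S} \alpha(s)\,\lang(se)
		\qquad \text{for all } e \in E
	\end{equation}
	if one exists, and returns $\bot$ otherwise. The table is \emph{closed} if
	there is a solution for every $t \in S \cdot A$.
\end{definition}

\begin{definition}[Hypothesis]
	The \emph{hypothesis} of a closed table $(S,E)$ with $\eword \in S$ is the WFA
	$\hyp = (S, \delta', i', o')$, where row $s$ of $\delta'_a$ is
	$\cs_{(S,E)}(sa)$, the vector $i'$ is $1$ at $\eword$ and $0$ elsewhere, and
	$o'(s) = \lang(s)$.
\end{definition}

\begin{algorithm}[H]
	\caption{The learning algorithm of~\cite{hkrs}}\label{alg:main}
	\begin{algorithmic}[1]
		\State $S \gets \{\eword\}$; $E \gets \{\eword\}$
		\Loop
			\While{there is $t \in S \cdot A$ with $\cs_{(S,E)}(t) = \bot$}
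				\State add $t$ to $S$ \label{line:row}
			\EndWhile
			\State submit the hypothesis $\hyp$ of $(S,E)$ to the teacher
			\If{the teacher returns a counterexample $w$}
				\State add all suffixes of $w$ to $E$ \label{line:col}
			\Else
				\State \textbf{return} $\hyp$
			\EndIf
		\EndLoop
	\end{algorithmic}
\end{algorithm}

\subsection{Termination of the Algorithm}\label{sec:termination}

Fix a closedness strategy, and suppose that $\lang$ is accepted by a WFA
$(Q, \delta, i, o)$ with $n$ states. Its forward vectors $x_u = i\,\delta_u$ and
backward vectors $y_v = \delta_v\,o$ lie in $R^n$ and satisfy
\begin{equation}\label{eq:factor}
	\lang(uv) = x_u\,y_v \qquad \text{for all } u, v \in A^*.
\end{equation}

\begin{lemma}[Progress]\label{lem:progress}
	Let $(S,E)$ be a table with $\eword \in S$.
	\begin{itemize}
		\item[(a)]
			If $\cs_{(S,E)}(t) = \bot$, then $x_t$ is not a linear combination of
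			the $x_s$ with $s \in S$.
		\item[(b)]
			If the table is closed and $w$ is a counterexample to its hypothesis,
			then $w$ has a suffix $v$ such that $y_v$ is not a linear combination of
			the $y_e$ with $e \in E$.
	\end{itemize}
\end{lemma}
\begin{proof}
	(a) If $x_t = \sum_{s \in S} \alpha(s)\,x_s$, then multiplying by each $y_e$
	shows that $\alpha$ solves~\eqref{eq:closed}.

	(b) Suppose there is no such suffix. By~\eqref{eq:closed}
	and~\eqref{eq:factor}, the equations
	\begin{equation}\label{eq:step}
		x_{sa}\,y_v = \sum_{s' \in S} \delta'_a(s,s')\,x_{s'}\,y_v
		\qquad (s \in S,\ a \in A)
	\end{equation}
	hold for all $v \in E$. They are linear in $y_v$, so they also hold for every
	suffix $v$ of $w$. In terms of the column vectors
	$c_v = (\lang(sv))_{s \in S}$, they say that $c_{av} = \delta'_a\,c_v$. Writing
	$w = a_1 \cdots a_k$, we get
	\[
		c_w = \delta'_{a_1}\,c_{a_2 \cdots a_k} = \cdots
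			= \delta'_w\,c_\eword = \delta'_w\,o'.
	\]
	Multiplying on the left by $i'$ gives $\lang(w) = \lang_\hyp(w)$, so $w$ is
	not a counterexample.
	\qed
\end{proof}

\begin{theorem}[Termination over Noetherian rings]\label{thm:termination}
	If $R$ is Noetherian and $\lang$ is accepted by a WFA over $R$, then
	Algorithm~\ref{alg:main} terminates and returns a WFA accepting $\lang$, for
	every closedness strategy and every choice of rows and counterexamples.
\end{theorem}
\begin{proof}
	Consider the submodule
	\[
		\operatorname{span}\{x_s \mid s \in S\} \times
		\operatorname{span}\{y_e \mid e \in E\} \ \subseteq\ R^{2n}.
	\]
	The sets $S$ and $E$ only grow. By Lemma~\ref{lem:progress},
	line~\ref{line:row} strictly enlarges the first factor and line~\ref{line:col}
	strictly enlarges the second. By Lemma~\ref{lem:acc}, these lines are executed
	finitely often. So the algorithm returns, and it does so only with a WFA that
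	the teacher has confirmed.
	\qed
\end{proof}

\subsection{Two By-products}\label{sec:byproducts}

Taking the spans over a smaller or a larger ring gives two further results.
Neither is needed in Section~\ref{sec:pids}. The first uses Hilbert's basis
theorem in the following form: every finitely generated commutative ring is
Noetherian~\cite[Corollary~7.7]{am}.

\begin{corollary}[Arbitrary commutative rings]\label{cor:commutative}
	Theorem~\ref{thm:termination} holds without the assumption that $R$ is
	Noetherian.
\end{corollary}
\begin{proof}
	The finitely many weights of a WFA for $\lang$ generate a Noetherian subring
	$R_0$ of $R$, and all $x_u$ and $y_v$ lie in $R_0^n$. A vector outside the
	$R$-span of a set is also outside its $R_0$-span. By Lemma~\ref{lem:progress},
	the proof of Theorem~\ref{thm:termination} therefore applies to the
	$R_0$-spans, whose product lies in $R_0^{2n}$.
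	\qed
\end{proof}

\begin{corollary}[Number of counterexamples]\label{cor:count}
	If $R$ is an integral domain and $\lang$ is accepted by a WFA with $n$ states,
	then Algorithm~\ref{alg:main} receives at most $n$ counterexamples.
\end{corollary}
\begin{proof}
	Let $K$ be the field of fractions of $R$. The equations~\eqref{eq:step} are
	$K$-linear in $y_v$, so the proof of Lemma~\ref{lem:progress}(b) also applies
	to combinations with coefficients in $K$. Each counterexample thus increases
	the dimension of the subspace of $K^n$ spanned by $\{y_e \mid e \in E\}$.
	\qed
\end{proof}

\section{Learning WFAs over PIDs}\label{sec:pids}

To instantiate the algorithm we must supply a closedness strategy, that is,
solve the finite linear systems~\eqref{eq:closed}. As usual in computable
algebra~\cite{rabin}, a ring with computable operations is understood to be given
by a coding under which its elements can be enumerated and tested for equality.
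We call such a ring \emph{computable}.

\begin{proposition}[Linear systems over PIDs]\label{prop:solve}
	Let $\PID$ be a computable PID in which it is decidable whether an element is a
	unit. There is an algorithm that, given a finite linear system $B\alpha = b$
	over $\PID$, returns a solution or reports that none exists.
\end{proposition}
\begin{proof}
	Let $M \subseteq \PID^m$ be a submodule given by generators $g_1, \dots, g_k$,
	and let $\varphi \colon \PID^m \to \PID$ be a linear form. Call $g \in M$ a
	\emph{pivot} for $\varphi$ if $\varphi(g)$ generates the ideal $\varphi(M)$.
	Equivalently, there are $p_1, \dots, p_k, q_1, \dots, q_k \in \PID$ with
	\[
		g = \sum_j p_j\,g_j
		\qquad \text{and} \qquad
		\varphi(g_j) = q_j\,\varphi(g) \quad \text{for all } j.
	\]
	A pivot exists because $\varphi(M)$ is principal. We can therefore find one,
	together with the $q_j$, by enumerating $\PID^{2k}$.

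	A pivot yields generators of $M \cap \ker\varphi$. If $\varphi(g) = 0$, this
	module is $M$. Otherwise it is generated by the vectors $g_j - q_j g$. Indeed,
	these belong to it, and if $h = \sum_j r_j g_j$ satisfies
	$0 = \varphi(h) = (\sum_j r_j q_j)\,\varphi(g)$, then $\sum_j r_j q_j = 0$, so
	$h = \sum_j r_j (g_j - q_j g)$.

	Starting from the standard basis and imposing one equation at a time, we thus
	compute generators of
	\[
		N = \{(\alpha, \lambda) \mid B\alpha - \lambda b = 0\},
	\]
	where $\lambda$ is one extra unknown. Take a pivot $(\alpha, \lambda) \in N$
	for the last coordinate. The original system has a solution exactly when some
	element of $N$ has last coordinate $1$, that is, when $\lambda$ is a unit. In
	that case we find $\lambda^{-1}$ by enumeration and return
	$\lambda^{-1}\alpha$.
	\qed
\end{proof}

\begin{remark}
	Enumeration serves only to find B\'ezout coefficients and exact quotients,
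	which a computation of the Smith normal form needs as well. Any other way of
	finding them will do, such as the extended Euclidean algorithm over $\Z$.
\end{remark}

We can now prove the main theorem of~\cite{hkrs}.

\begin{theorem}[Learning over PIDs]\label{thm:pids}
	Let $\PID$ be a PID with computable ring operations and effective
	factorisation into irreducible elements. Then Algorithm~\ref{alg:main} can be
	instantiated over $\PID$. For every language accepted by a WFA over $\PID$, it
	terminates and returns a WFA accepting that language.
\end{theorem}
\begin{proof}
	Zero is not a unit, and a non-zero element is a unit exactly when its
	factorisation has no irreducible factor. So being a unit is
	decidable.\footnote{%
		If the factorisation procedure accepts only non-units, fix an irreducible
		$r$. Then $p \ne 0$ is a unit exactly when the factorisation of $pr$ has a
		single irreducible factor, counted with multiplicity. If there is no
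		irreducible element, every $p \ne 0$ is a unit.}
	The teacher supplies the coefficients of~\eqref{eq:closed}, and
	Proposition~\ref{prop:solve} then gives a closedness strategy. Since $\PID$ is
	Noetherian, Theorem~\ref{thm:termination} applies.
	\qed
\end{proof}

\section{Discussion}\label{sec:discussion}

The algorithm and Theorem~\ref{thm:pids} are due to van Heerdt, Kupke, Rot and
Silva~\cite{hkrs}. So is the use of an ascending chain for new rows, of which
Lemma~\ref{lem:progress}(a) is a variant. The simplification comes from
Lemma~\ref{lem:progress}(b). If one looks at the rows of the table, adding columns
produces ever finer quotients of a module. Noetherianity alone does not stop such
a sequence, as the quotients $\Z/2^j\Z$ of $\Z$ show, and~\cite{hkrs} stops it
with freeness and rank. If one looks at backward vectors, adding columns produces
an ascending chain of submodules, and the condition already used for rows
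suffices. We have not found this proof, or Corollaries~\ref{cor:commutative}
and~\ref{cor:count} for this algorithm, in the literature.

The closest later analysis of termination is by Daviaud and Johnson~\cite{dj}.
They work over arbitrary semirings and weaken the two hypotheses of~\cite{hkrs} to
a chain condition on rows and a weak progress measure. Buna-Marginean et
al.~\cite{bcsw} learn minimal automata over $\Z$ and $\mathbb{Q}[x]$ in polynomial
time with a different algorithm, which reduces the problem to learning over the
field of fractions. Aristote et al.~\cite{agps} extend that approach to number
rings. For P-finite automata, \cite{bcsw} also bounds the number of equivalence
queries by the length of an increasing chain of modules, which is the nearest
precedent we know for our treatment of counterexamples. The categorical learning
algorithms of~\cite{us,cps} terminate by two chain conditions, one on subobjects
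and one on quotients.

The remaining ingredients are known. Forward and backward vectors are classical
in the theory of rational series~\cite{br}. For words $w$ in a suffix-closed set of
column labels, the identity $c_w = \delta'_w c_\eword$ is a case of the shifting
lemma of Okudono et al.~\cite[Lemma~11]{owsh}; we extend it by linearity to words
outside the table. Passing to the subring generated by the weights is the device
by which \'Esik and Maletti~\cite{em} treat equivalence of WFAs over commutative
rings. Proposition~\ref{prop:solve} is a form of the standard method of
constructive algebra that computes kernels one equation at a time~\cite{mrr}, and
we claim no novelty for it.

It is asked in~\cite{hkrs} which classes between PIDs and commutative semirings the
algorithm can handle. Corollary~\ref{cor:commutative} answers this for rings: the
algorithm learns WFAs over every commutative ring in which linear systems can be
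solved effectively. Lemma~\ref{lem:progress} uses no subtraction and so holds over
commutative semirings too. What fails in the non-terminating example over $\N$
of~\cite{hkrs} is the chain condition, since its forward vectors $(1, 2^j - 1)$
generate a strictly ascending chain of submonoids of $\N^2$.

Finally, Corollary~\ref{cor:count} bounds only the number of counterexamples. Our
argument gives no numerical bound on the number of rows, and the automaton
returned need not be minimal, as the run in Section~\ref{sec:overview} shows.

\begin{thebibliography}{99}

\bibitem{angluin}
D.~Angluin.
Learning regular sets from queries and counterexamples.
\emph{Information and Computation}, 75(2):87--106, 1987.

\bibitem{agps}
Q.~Aristote, S.~van Gool, D.~Petri\c{s}an, and M.~Shirmohammadi.
Learning weighted automata over number rings, concretely and categorically.
In \emph{LICS}, 2025. arXiv:2504.16596.

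\bibitem{am}
M.~F. Atiyah and I.~G. Macdonald.
\emph{Introduction to Commutative Algebra}.
Addison-Wesley, 1969.

\bibitem{bbbkv}
A.~Beimel, F.~Bergadano, N.~H. Bshouty, E.~Kushilevitz, and S.~Varricchio.
Learning functions represented as multiplicity automata.
\emph{Journal of the ACM}, 47(3):506--530, 2000.

\bibitem{bv}
F.~Bergadano and S.~Varricchio.
Learning behaviors of automata from multiplicity and equivalence queries.
\emph{SIAM Journal on Computing}, 25(6):1268--1280, 1996.

\bibitem{br}
J.~Berstel and C.~Reutenauer.
\emph{Noncommutative Rational Series with Applications}.
Cambridge University Press, 2011.

\bibitem{bcsw}
A.~Buna-Marginean, V.~Cheval, M.~Shirmohammadi, and J.~Worrell.
On learning polynomial recursive programs.
\emph{Proceedings of the ACM on Programming Languages}, 8(POPL), 2024.
arXiv:2310.14725.

\bibitem{cps}
T.~Colcombet, D.~Petri\c{s}an, and R.~Stabile.
Learning automata and transducers: a categorical approach.
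In \emph{CSL}, 2021. arXiv:2010.13675.

\bibitem{dj}
L.~Daviaud and M.~Johnson.
Feasibility of learning weighted automata on a semiring.
arXiv:2309.07806.

\bibitem{em}
Z.~\'Esik and A.~Maletti.
Simulation vs.\ equivalence.
arXiv:1004.2426, 2010.

\bibitem{hkrs}
G.~van Heerdt, C.~Kupke, J.~Rot, and A.~Silva.
Learning weighted automata over principal ideal domains.
In \emph{FoSSaCS}, 2020. arXiv:1911.04404.

\bibitem{hss}
G.~van Heerdt, M.~Sammartino, and A.~Silva.
Learning automata with side-effects.
In \emph{CMCS}, 2020. arXiv:1704.08055.

\bibitem{mrr}
R.~Mines, F.~Richman, and W.~Ruitenburg.
\emph{A Course in Constructive Algebra}.
Springer, 1988.

\bibitem{owsh}
T.~Okudono, M.~Waga, T.~Sekiyama, and I.~Hasuo.
Learning weighted finite automata over the max-plus semiring and its termination.
arXiv:2407.09775, 2024.

\bibitem{orzech}
M.~Orzech.
Onto endomorphisms are isomorphisms.
\emph{American Mathematical Monthly}, 78(4):357--362, 1971.

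\bibitem{rabin}
M.~O. Rabin.
Computable algebra, general theory and theory of computable fields.
\emph{Transactions of the AMS}, 95:341--360, 1960.

\bibitem{us}
H.~Urbat and L.~Schr\"oder.
Automata learning: an algebraic approach.
In \emph{LICS}, 2020. arXiv:1911.00874.

\end{thebibliography}

\end{document}
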